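# Which Sampling Patterns Reveal the Spectrum?

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular values of a low-rank matrix can sometimes be estimated from far fewer entries than are needed to complete it. Whether this is possible depends on where the entries lie. Khetan and Oh formalized this dependence as *graph sampling*, in which an arbitrary pattern graph is observed after a random relabeling. We determine exactly which patterns allow consistent estimation of the spectrum of an incoherent $d\times d$ matrix of rank $r$, for $d^{\Omega(1)}\le r=o(d)$. Color the nodes of the pattern at random with $r$ colors. The spectrum can be estimated if and only if the longest monochromatic path grows without bound. When it does, any fixed accuracy is attained in polynomial time. When it does not, no continuous spectral sum other than a polynomial can be estimated. The main step shows that long monochromatic paths force monochromatic cycles of so many lengths that Müntz's approximation theorem applies. We also bound the error in estimating a single Schatten norm under every pattern, and show that cliques use the fewest entries.

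## 1 Introduction

The spectrum of a data matrix guides the choice of a model, so one would like to know it before there are enough entries to fit that model. The observed entries are rarely spread uniformly. A few rows may be complete while most are nearly empty, and the pattern may break into many pieces.

Khetan and Oh (2017) showed that spectral quantities can be estimated below the matrix completion threshold, and introduced graph sampling to study the role of the pattern. In that model they gave a lower bound through a graph parameter that is hard to evaluate, and examined it for two patterns. They proved an upper bound for the third Schatten norm on a clique. This leaves the basic question open: *which patterns reveal the spectrum?* We answer it with no assumption on the pattern.

### 1.1 Setup

A *pattern* is a graph $G=([d],E)$, possibly with loops. Paths and cycles do not repeat nodes, and cycles have length at least three. A uniformly random permutation $\pi$ is drawn, and the statistician sees $G$, $\pi$, and the entries $M_{\pi(u)\pi(v)}$ for $uv\in E$.

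Let $\mathcal M_{r,\mu}$, for $r\le d$ and $\mu\ge2$, be the set of symmetric $d\times d$ matrices with rank at most $r$, operator norm at most one, and
$$|M|_{ii}\le \mu r/d\quad\text{for all } i,\qquad\text{where } |M|=(M^2)^{1/2}. \tag{1}$$
This is condition A1 of Khetan and Oh. It follows from the standard bound $\mu r/d$ on the leverage scores, the only incoherence needed for completion (Chen, 2015). Khetan and Oh also assume
$$|M_{ij}|\le \mu\sqrt r/d\quad\text{for all } i\ne j. \tag{2}$$
We impose (2) only in Theorem 5.

Let $\lambda_1,\dots,\lambda_r$ be the nonzero eigenvalues, padded with zeros, and let $\sigma_1\ge\dots\ge\sigma_r$ be their absolute values. The minimax risk for the spectrum is
$$\mathfrak R(G)=\inf_{\hat\sigma}\sup_{M\in\mathcal M_{r,\mu}}\mathbb E\,\frac1r\sum_{i=1}^r|\hat\sigma_i-\sigma_i| .$$
For continuous $g$ on $[-1,1]$, the *spectral sum* is $F_g(M)=\frac1r\sum_i g(\lambda_i)$. We write $\Theta_k=\operatorname{Tr}(M^k)/r$. This is the normalized $k$th power of the Schatten $k$-norm when $k$ is even or $M\succeq0$.

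Asymptotic statements concern any sequence of patterns with $d\to\infty$ and
$$r\ge d^{a}\ \text{ for a fixed } a>0,\qquad \mu=r^{o(1)},\qquad \mu^3r=o(d). \tag{3}$$
A quantity is *estimable* if its minimax expected error tends to zero.

### 1.2 Summary of the approach and preview of results

**Definition.** Color the nodes of $G$ independently and uniformly with $r$ colors. Let $\ell(G,r)$ be the largest $L$ such that some path on $L$ nodes is monochromatic with probability at least $1/2$.

**Theorem 1 (Characterization).** *Under (3), the following are equivalent.*

1. *The spectrum is estimable: $\mathfrak R(G)\to0$.*
2. *$F_g$ is estimable for at least one continuous $g$ that is not a polynomial.*
3. *$\ell(G,r)\to\infty$.*

*When they hold, every fixed accuracy is attained in randomized polynomial time. If instead $\ell(G,r)<L$ along the sequence for a fixed $L$, then $\liminf\mathfrak R(G)\ge1/(8L)$. This bound holds even for positive semidefinite matrices whose nonzero eigenvalues lie in $[1/2,1]$.*

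Thus a pattern that reveals the nuclear norm, or any other non-polynomial spectral sum, reveals the whole spectrum.

The proof has three parts.

- A cycle of length $k$ in the pattern gives a nearly unbiased estimate of $\Theta_k$. A suitable average of these estimates is accurate when many color classes contain a $k$-cycle.
- If the color classes contain no long cycles, we hide a change of spectrum in signs that the pattern cannot detect.
- Long monochromatic paths force monochromatic cycles whose lengths have a large sum of reciprocals. This is the main step.

The last part cannot be strengthened to give all lengths, or even the first few. A pattern may have large girth, or only cycles whose lengths are multiples of $100$. A divergent sum of reciprocals is, however, exactly Müntz's condition for a set of moments to determine a distribution.

### 1.3 Related work

**Estimating the spectrum.** Cycle estimators appear in Li, Nguyen and Woodruff (2014), Kong and Valiant (2017), and Khetan and Oh (2017). We use the moment-matching program of Kong and Valiant. Near-optimal bounds for Schatten norms are known for fully observed noisy matrices (Thépaut and Verzelen, 2021) and for sketches chosen by the algorithm (Yang, 2026). Neither setting has a prescribed pattern.

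**General patterns.** Bhojanapalli and Jain (2014) complete matrices from expanders. Chatterjee (2019) characterizes, through dense graph limits, the patterns that allow stable completion. Brennan, Bresler and Huang (2021) use subgraph counts of a mask to study when a Wishart matrix looks Gaussian. Cao, Liang and Valiant (2023) recover the row space from two entries per row. We know of no earlier characterization of patterns for spectrum estimation.

**Tools.** Block-diagonal hard instances are standard (Candès and Tao, 2010). Related cycle gadgets appear in Bakshi, Chepurko and Jayaram (2020) and Roberson (2022), and matching of subgraph counts in Klusowski and Wu (2018). Lemma 7 is an incoherent version of the graph-sum bound of Mingo and Speicher (2012).

Theorem 3 resembles the theorem of Gyárfás, Komlós and Szemerédi (1984) on reciprocals of cycle lengths, which assumes large average degree. Our proof uses spread measures (Talagrand, 2010) and a uniformization in the manner of Alon et al. (2007). It also uses a submodular function like that of Shelah and Spencer (1988), and Janzer's (2023) idea of bounding degenerate closed walks by traces.

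## 2 Efficient algorithm

A uniform average over all $k$-cycles can fail, because most cycles may pass through a few nodes. We let percolation choose the weights. Let $V_q$ contain each node independently with probability $q$, and set
$$\tau_k=r\,\mathbb P\big(G[V_{1/r}]\text{ contains a }k\text{-cycle}\big).$$
This is the expected number of color classes that contain a $k$-cycle. For a $k$-cycle $\gamma$, put
$$Y_\gamma=\frac{d^k}{r}\prod_{uv\in\gamma}M_{\pi(u)\pi(v)} .$$

**Algorithm 1 (Schatten norm estimator).**

1. Draw $V_{1/r}$ until it contains a $k$-cycle, and record one such cycle.
2. Repeat independently $r^k$ times.
3. Output the average $\hat\Theta_k$ of $Y_\gamma$ over the recorded cycles.

**Algorithm 2 (Spectrum estimator, with parameter $k_0$).**

1. Let $K=\{k\le k_0:\ k\text{ even},\ \tau_k\ge\sqrt r\}$, and compute $\hat\Theta_k$ for $k\in K$.
2. By linear programming, find a distribution on $\{0,1/r,\dots,1\}$ that minimizes the largest discrepancy between its $k$th moment and $\hat\Theta_k$, over $k\in K$.
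3. Output its quantiles at levels $(i-\frac12)/r$, $i\in[r]$, in decreasing order.

Color-coding finds a $k$-cycle in time $2^{O(k)}d^{O(1)}$ (Alon, Yuster and Zwick, 1995). The analysis allows $K$ to contain further even $k\le k_0$ with $\tau_k\ge r^{1/4}$, so simulation finds a valid $K$ with probability $1-o(1)$. The running time is therefore polynomial for fixed $k_0$.

## 3 Arbitrary patterns

### 3.1 Performance guarantees

For $r\ge2k$, define
$$\bar\tau_k=r\,\mathbb P\big(G[V_{2k/r}]\text{ contains a cycle of length at least }k\big),$$
$$\Delta_k(g)=\sup_{\rho>0,\ |c|+\rho\le1}\Big|\sum_{j=0}^{2k-1}(-1)^j\,g\big(c+\rho\cos(\pi j/k)\big)\Big| .$$

**Theorem 2 (Upper and lower bounds for every pattern).** *Let $k\ge3$.*

*(a) If $4k^2\mu r\le d$ and $\tau_k>0$, then for every $M\in\mathcal M_{r,\mu}$,*
$$\mathbb E(\hat\Theta_k-\Theta_k)^2\le\frac{8\mu(1+\mu)^k}{\tau_k}+\frac{18k^2\mu^3r}{d}.$$

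*(b) If $r\ge2k$ and $\bar\tau_k\le r/(4k)$, then every estimator $\hat F$ satisfies*
$$\sup_{M\in\mathcal M_{r,\mu}}\mathbb E(\hat F-F_g)^2\ge\frac{\Delta_k(g)^2}{96k^2(2+\bar\tau_k)}.$$
*For $F_g=\Theta_k$, the right side equals $4^{-k}/(12+6\bar\tau_k)$.*

The *clique-star* consists of a clique together with all edges from the clique to the other nodes.

**Corollary 1 (Cliques are optimal).** *Assume (3), and fix $k\ge3$ and $\mu$. Then $\Theta_k$ is estimable from a clique on $n$ nodes if and only if $n/r^{1-1/k}\to\infty$. It is estimable from the corresponding clique-star if and only if $n/r^{1-1/\lceil k/2\rceil}\to\infty$. It is not estimable from any pattern with $O(r^{2-2/k})$ edges.*

These exponents differ from those of Khetan and Oh because we do not assume (2).

### 3.2 From Schatten norms to the spectrum

The upper bound needs cycles of many lengths, while the lower bound applies when long paths are absent. The next theorem closes the gap.

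**Theorem 3 (Long paths force many cycle lengths).** *For all $A\ge1$ and $\Lambda>0$, there are $L,k_0,r_0$ with the following property. If $r\ge r_0$, $d\le r^A$ and $\ell(G,r)\ge L$, then*
$$\sum_{k\le k_0\text{ even},\ \tau_k\ge\sqrt r}\frac1k\ \ge\ \Lambda .$$

**Corollary 2 (Examples).** *Assume (3).*

1. *The spectrum is estimable if $G$ has a subgraph of minimum degree $r^{1-o(1)}$. In particular, every pattern with $dr^{1-o(1)}$ edges suffices. Maximum degree at least $r^{1-o(1)}$ is necessary.*
2. *At least $r^{2-o(1)}$ edges are necessary. A clique on $n$ nodes, or its clique-star, suffices if and only if $n\ge r^{1-o(1)}$.*
3. *A clique on $n$ nodes with every edge subdivided once suffices if and only if $n\ge r^{2-o(1)}$.*

The last pattern has no subgraph of minimum degree three. A clique-star, in contrast, can fail while containing many complete rows.

## 4 Patterns with few entries per row

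When degrees are below the rank, we can also characterize each moment separately. Cycles of other lengths then give no help, however many there are.

**Theorem 4 (Single moments).** *Fix $k\ge3$, $\mu\ge2$ and $a>0$. Let $d^a\le r\le d^{1-a}$, and let $G$ have maximum degree at most $r^{1-a}$ and $N_k$ cycles of length $k$. Then $\Theta_k$ is estimable if and only if $N_k/r^{k-1}\to\infty$.*

For such patterns, the stronger incoherence assumption does not change the criterion for the spectrum.

**Theorem 5 (Strong incoherence).** *Let $d^a\le r\le d^{1-a}$ and $\mu=C\sqrt{\log d}$, for a large absolute constant $C$. Let $G$ have maximum degree at most $r/32$. Over the matrices in $\mathcal M_{r,\mu}$ that satisfy (2), the spectrum is estimable if and only if $\ell(G,r)\to\infty$.*

## 5 Discussion

**The range of the rank.** Both restrictions on $r$ are needed. If $6\le r=d^{o(1)}$, a path on $d$ nodes has $\ell\to\infty$. It has no cycles, so Theorem 2(b) rules out consistency. If $r$ is proportional to $d$, the loopless complete graph has $\ell\to\infty$ but cannot distinguish diagonal matrices.

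**Rates.** Accuracy $\delta$ requires $\ell$ of order at least $1/\delta$. The value of $\ell$ that we prove sufficient is a tower whose height depends on $a$. We have not determined the best dependence.

**Strong incoherence with heavy rows.** Under (2), the condition $\ell\to\infty$ remains sufficient for every pattern. We prove its necessity only under the degree bound of Theorem 5.

## Appendix: Proofs

All priors used for lower bounds are invariant under relabeling. The permutation $\pi$ then carries no information, and we take it to be the identity.

### A.1 Percolation estimates

Let $p_L(q)$ be the probability that $G[V_q]$ contains a path on $L$ nodes. For a distribution $w$ on paths or cycles, let $w(U)$ be the probability of containing the node set $U$.

**Lemma 6.**

*(a) If $\ell\ge L$, then $p_L(1/r)\ge1/(2r)$.*

*(b) If $\ell<L$, then $p_{jL}(s/r)\le s^{jL}r^{-j}$ for $j\ge1$ and $1\le s\le r$.*

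*(c) $V_{1/r}$ contains a member of the support of $w$ with probability at least $\big(\max_\gamma\sum_{U\subseteq\gamma}w(U)r^{|U|}\big)^{-1}$.*

*(d) Suppose $G$ has maximum degree at most $r$, and has $N\ge1$ paths on $k$ nodes. Then $V_{1/r}$ contains one with probability at least $(1+(2k)^kr^k/N)^{-1}$. The same holds for cycles.*

*Proof.* Part (a) is a union bound over colors.

For (b), the indicators that a given node has a given color are negatively associated (Joag-Dev and Proschan, 1983). Hence
$$1/2<\mathbb P(\text{no monochromatic path on }L\text{ nodes})\le(1-p_L(1/r))^r,$$
so $p_L(1/r)\le1/r$. A path on $jL$ nodes contains $j$ disjoint paths on $L$ nodes. The disjoint-occurrence inequality of van den Berg and Kesten (1985) gives $p_{jL}(1/r)\le r^{-j}$. Thinning $V_{s/r}$ to $V_{1/r}$ preserves a given such path with probability $s^{-jL}$, which proves (b).

For (c), the variable $W=\sum_\gamma w_\gamma r^{|\gamma|}\mathbf 1[\gamma\subseteq V_{1/r}]$ has mean one and second moment $\sum w_\gamma w_{\gamma'}r^{|\gamma\cap\gamma'|}$. Use $\mathbb P(W>0)\ge1/\mathbb EW^2$.

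For (d), take $w$ uniform in (c). A nonempty $U$ lies in at most $k^kr^{k-|U|}$ of the paths or cycles. ∎

### A.2 Proof of Theorem 2(a)

Put $\eta=\mu r/d$. For a multigraph $H$, possibly with loops, let
$$\hom(H,M)=\sum_{\phi:V(H)\to[d]}\ \prod_{xy\in E(H)}M_{\phi(x)\phi(y)}.$$

**Lemma 7.** *If $H$ has $v$ nodes, $e$ edges, $c$ components and only even degrees, then $|\hom(H,M)|\le(\mu r)^c\eta^{e-v}$.*

*Proof.* We may assume $H$ is connected. It then has no bridge. Fix a root $o$ and a value $\phi(o)=i$. We show that the remaining sum is at most $\eta^{e-v+1}$ in absolute value, even with a weight $f_z(\phi(z))\in[-1,1]$ at each other node. Summing over $i$ then proves the lemma.

Write $M_{ij}=x_i^\top Jx_j$, where the $x_i$ are the columns of $|M|^{1/2}$ and $\|J\|\le1$. Then $\|x_i\|^2\le\eta$. The Gram matrix of the vectors $x_i^{\otimes p}$ is the $p$th Hadamard power of $|M|$. Its norm is at most $\eta^{p-1}$, by Schur's inequality $\|B\circ B'\|\le\max_iB_{ii}\,\|B'\|$ for $B\succeq0$. Hence, for $p,q\ge1$ and $|f|\le1$,
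$$\Big\|\sum_j f(j)\,x_j^{\otimes q}(x_j^{\otimes p})^\top\Big\|\le\eta^{(p+q)/2-1}. \tag{4}$$

The claim is immediate for a single loop. Suppose next that $H$ is loopless and has no cut node, and choose an edge $ot$. There is an ordering that starts at $o$, ends at $t$, and gives every other node an earlier and a later neighbor (Lempel, Even and Cederbaum, 1967). Orient the chosen edge from $t$ to $o$, and all others forward. Every node now has an incoming and an outgoing edge.

Attach a tensor factor to each edge. Start from $x_i^{\otimes(\deg o-1)}$ and apply the operators (4) in order, each from the incoming to the outgoing factors of its node. Insert one $J$ per edge, and finally pair with $x_i$. This computes the sum and bounds it by
$$\eta^{\deg(o)/2}\prod_{z\ne o}\eta^{\deg(z)/2-1}=\eta^{e-v+1}.$$

In general, sum out the blocks of $H$ from the leaves of the block tree toward $o$. Each block leaves a bounded weight at its cut node, and $e-v+1$ is additive over blocks. ∎

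Next we pass to injective maps. Möbius inversion writes the injective sum as $\sum_\Pi c_\Pi\hom(H/\Pi,M)$, over partitions $\Pi$ of $V(H)$. The discrete partition has coefficient one, and
$$\sum_\Pi|c_\Pi|\,\eta^{v-|\Pi|}=\prod_{j<v}(1+j\eta).$$
Quotients have even degrees and at most $c$ components. If $v^2\eta\le1$, both this product and $d^v/(d(d-1)\cdots(d-v+1))$ are at most $1+v^2\eta$. Therefore
$$\Big|d^v\,\mathbb E\prod_{xy\in E(H)}M_{\pi(x)\pi(y)}-\hom(H,M)\Big|\le3v^2\eta\,(\mu r)^c\eta^{e-v}.$$

Apply this to one cycle, and to the multigraph union of two cycles sharing $s$ nodes. We obtain:

- $|\mathbb EY_\gamma-\Theta_k|\le3k^2\mu\eta$;
- $|\mathbb EY_\gamma Y_{\gamma'}-\Theta_k^2|\le12k^2\mu^2\eta$ if $s=0$;
- $|\mathbb EY_\gamma Y_{\gamma'}|\le4\mu(\mu r)^s/r$ if $s\ge1$.

Since $|\Theta_k|\le1$,
$$\mathbb E(Y_\gamma-\Theta_k)(Y_{\gamma'}-\Theta_k)\le18k^2\mu^2\eta+\frac{4\mu}{r}(\mu r)^s\,\mathbf 1[s\ge1]. \tag{5}$$

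The law $w$ of a recorded cycle satisfies $w(U)\le r^{1-|U|}/\tau_k$. For two independent draws, this gives
$$\mathbb E\,(\mu r)^s\mathbf 1[s\ge1]\le\sum_{U\ne\emptyset}w(U)^2(\mu r)^{|U|}\le\frac r{\tau_k}\sum_Uw(U)\mu^{|U|}=\frac{r(1+\mu)^k}{\tau_k}.$$
The diagonal pairs among the $r^k$ draws add at most $4\mu^{k+1}/r$ to the average of the last term in (5). As $\tau_k\le r$, the bound follows. ∎

### A.3 Proof of Theorem 2(b)

Let $W_+$ be the adjacency matrix of the cycle on $\mathbb Z_k$. Let $W_-$ be the same matrix with the sign of the edge $\{k-1,0\}$ reversed. Put $B_\pm=cI+\frac\rho2W_\pm$, where $|c|+\rho\le1$. The eigenvalues of $B_+$ are $c+\rho\cos(\pi j/k)$ for even $j\in[0,2k)$, and those of $B_-$ are given by the odd $j$.

**Lemma 8.** *Let $F$ be a graph with no cycle of length at least $k$. Fix types $z_v\in\mathbb Z_k$, and let $s_v$ be independent uniform signs. The array $(s_us_vB_\xi(z_u,z_v))_{uv\in E(F)}$ has the same law for $\xi=+$ and $\xi=-$.*

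*Proof.* Delete the edges whose types are neither equal nor adjacent, since their entries vanish. Call an edge special if its types are $\{k-1,0\}$.

A cycle crosses the boundary of the type set $\{0,\dots,j\}$ an even number of times. If it has an odd number of special edges, it must therefore join types $j$ and $j+1$ for every $j$, and so has length at least $k$. Thus every cycle has an even number of special edges, which means that the special edges form a cut. Reversing $s_v$ on one side of this cut exchanges the two arrays. ∎

Let $n=\lfloor d/r\rfloor$ and $b=\lfloor r/k\rfloor$. For $\xi\in\{\pm\}^b$, form the block-diagonal matrix with blocks $B_{\xi_j}\otimes\frac1n\mathbf 1_n\mathbf 1_n^\top$, padded with zeros. Conjugate it by a uniformly random signed permutation. The result lies in $\mathcal M_{r,2}$, because $|M|_{ii}\le1/n$.

Call a block *exposed* if its nodes span a cycle of length at least $k$ in $G$. Its nodes form a uniform set of size $kn$, and $|V_{2k/r}|\ge kn$ with probability at least $1/2$. The number $X$ of exposed blocks therefore satisfies $\mathbb EX\le2b\bar\tau_k/r\le\bar\tau_k$.

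Reveal the block and type of every node, and reveal $\xi_j$ for the exposed blocks. By Lemma 8, the data give no further information about $\xi$.

Now draw $p$ uniformly from $[0,1]$, and let each $\xi_j$ be $+$ independently with probability $p$. We have
$$F_g=\text{const}+\frac Dr\,\#\{j:\xi_j=+\},$$
where $D$ is the alternating sum in the definition of $\Delta_k(g)$. The Bayes risk for $p$ from $X$ coins is $1/(6(X+2))$. Hence the Bayes risk for $F_g$ is at least
$$\frac{D^2}{6r^2}\,\mathbb E\frac{(b-X)^2}{X+2}\ \ge\ \frac{D^2}{96k^2(2+\bar\tau_k)}.$$
The last step uses Jensen's inequality, $b\ge r/(2k)$, and $\bar\tau_k\le b/2$. Take the supremum over $c$ and $\rho$.

Finally, counting closed walks gives
$$\operatorname{Tr}W_+^j-\operatorname{Tr}W_-^j=0\quad(j<k),\qquad\operatorname{Tr}W_+^k-\operatorname{Tr}W_-^k=4k. \tag{6}$$
So $\Delta_k(x^k)=4k2^{-k}$. ∎

### A.4 Proof of Theorem 3

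Set $m_0=4^{\lceil4A\rceil}$, $\varepsilon=1/(16m_0)$, and $\Lambda'=2m_0^2\Lambda$. Define $g_0=1$ and $g_{j+1}=n_jg_j$, where $n_j$ is the least integer with $\sum_{i=2}^{n_j}1/i\ge g_j\Lambda'$. Fix an integer $J>(A+1)/\varepsilon$, and put $L=g_J$ and $k_0=2m_0L$. All $o(1)$ terms refer to $r\to\infty$ and are uniform in $G$.

**Step 1: a nearly uniform random path.** Condition on $V_{1/r}$ containing a path on $L$ nodes. Let $\nu_0$ be the law of the lexicographically first one, $x=(x_1,\dots,x_L)$. By Lemma 6(a), its marginals satisfy $\nu_0(x_S)\le2r^{1-|S|}$ for $S\subseteq[L]$.

Discard the paths of mass below $d^{-L}/2$, losing mass at most $1/2$. Sort the rest by the dyadic sizes of their $2^L$ marginals. Some class has mass $\alpha\ge(\log r)^{-O(1)}$, and on it $q_S\le\nu_0(x_S)\le2q_S$ for fixed numbers $q_S$. At most $1/q_S$ values of $x_S$ occur in this class.

Repeatedly delete from the class any nonempty fiber $\{x:x_S=y\}$ whose remaining mass is below $\alpha q_S2^{-L-1}$. This removes mass at most $\alpha/2$. Let $X\sim\nu$, where $\nu$ is $\nu_0$ conditioned on what remains. On its support,
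$$2^{-L-1}q_S\le\nu(x_S)\le4q_S/\alpha.$$
Consequently, if $\mathsf H(S)$ is the entropy of $X_S$ in base $r$, then
$$\nu(x_S)=r^{-\mathsf H(S)+o(1)}\quad\text{throughout the support}. \tag{7}$$
The function $h(S)=\mathsf H(S)-|S|$ is submodular. For large $r$, it satisfies $h\ge-2$ and $h(\{i\})\le A-1$.

**Step 2: choosing endpoints.** For an interval $I\subseteq[L]$, let
$$\beta(I)=\min_{\emptyset\ne S\subseteq I}h(S)\in[-2,A-1].$$
Start from $[L]$. Split the current interval, of length $g_{j+1}$, into $n_j$ intervals of length $g_j$. If one of them raises $\beta$ by more than $\varepsilon$, move to it and repeat. This cannot happen $J$ times.

We reach an interval $I$, split into consecutive pieces $I_1,\dots,I_{n_j}$ of length $g_j$, with nonempty sets $T_i\subseteq I_i$ satisfying $h(T_i)\le\beta(I)+\varepsilon$. Put $u=\max T_1$, and $v_i=\min T_i$ for $i\ge2$. The lengths $t_i=v_i-u$ are distinct and satisfy $t_i\le ig_j$. Hence
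$$\sum_{i\ge2}1/t_i\ge\Lambda'. \tag{8}$$

Fix $i$, and write $v=v_i$, $t=t_i$, $T=T_1$ and $T'=T_i$. The sets $T$ and $T'$ meet $[u,v]$ only at its endpoints. For nonempty $S\subseteq[u,v]$, submodularity gives
$$h(S\cup\{u\})-h(u)\ \ge\ h(S\cup T)-h(T)\ \ge\ -\varepsilon, \tag{9}$$
and the same holds with $v$ in place of $u$. Applying submodularity twice gives
$$h(S\cup\{u,v\})-h(u)-h(v)\ \ge\ h(S\cup T\cup T')-h(T)-h(T')\ \ge\ -\beta(I)-2\varepsilon .$$
Adding $h(S)\ge\beta(I)$ cancels the unknown minimum:
$$h(S)+h(S\cup\{u,v\})-h(u)-h(v)\ge-2\varepsilon. \tag{10}$$

**Step 3: closing the path.** For $S\subseteq[u,v]$ and values $z$ on $S$, define a matrix indexed by the supports of $X_u$ and $X_v$:
$$Q_{S,z}(x,y)=\frac{\nu(X_u=x,\ X_S=z,\ X_v=y)}{\sqrt{\nu(X_u=x)\,\nu(X_v=y)}} .$$
The matrix $Q=Q_\emptyset$ represents a conditional expectation, so $\|Q\|=1$.

Let $|S|_*$ count the elements of $S$, with $u$ and $v$ each counting one half. For nonempty $S$, (7) and (10) give
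$$\|Q_{S,z}\|_F^2\le r^{-\mathsf H(S)-\mathsf H(S\cup\{u,v\})+\mathsf H(u)+\mathsf H(v)+o(1)}\le r^{-2|S|_*+4\varepsilon}. \tag{11}$$
The first inequality bounds one copy of the numerator by its maximum and sums the other.

A *segment* is a value $x$ of $X_{[u,v]}$. Give it weight $\nu(x)/\sqrt{\nu(x_u)\nu(x_v)}$. Form closed walks of length $k=2mt$ from $2m$ segments, traversed alternately forward and backward, and multiply the weights. Their total weight is $Z_m=\operatorname{Tr}\big((QQ^\top)^m\big)$.

The sequence $Z_m$ is nonincreasing and lies in $[1,r^A]$. We can therefore choose $m\in\{4,4^2,\dots,m_0\}$ with
$$Z_{m/4}\le r^{1/4}Z_m. \tag{12}$$
Normalize the weights to obtain a random closed walk.

Prescribe its nodes at a nonempty set $R$ of positions. The weight of this event is $\operatorname{Tr}(Q_1Q_2^\top\cdots Q_{2m-1}Q_{2m}^\top)$, where $Q_j=Q_{S_j,z_j}$ records the constraints on segment $j$. A constraint at a junction is recorded in both segments, so $\sum_j|S_j|_*=|R|$.

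If at least two $S_j$ are nonempty, the trace is at most the product of the Frobenius norms of the constrained factors. If only one is nonempty, the trace is at most $\|Q_j\|_FZ_{2m-1}^{1/2}\le\|Q_j\|_FZ_m$. In both cases, (11) shows that the event has probability at most
$$r^{-|R|+4m\varepsilon}\le r^{-|R|+1/4}. \tag{13}$$

**Step 4: the walk is a cycle.** A *round trip* is a forward segment followed by a backward one. Let $D(x,x')$ be the total weight of the walks from $x$ to $x'$ that consist of $m/2+1$ round trips and repeat a node. The matrix $D$ is symmetric and nonnegative.

Consider the process that starts at $x$ and draws each segment from $\nu$, conditionally on the end at which it is entered. The weights telescope, so
$$\sum_{x'}D(x,x')\sqrt{\nu(X_u=x')/\nu(X_u=x)}$$
is the probability that this process repeats a node.

Each segment is a path. By (7) and (9) for singletons, each of its new nodes equals a given node of an earlier segment with conditional probability at most $r^{-1+2\varepsilon}$. The displayed sum is thus at most $k^2r^{-1+2\varepsilon}$. Schur's test gives the same bound on $\|D\|$.

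Any two positions of the closed walk lie within $m/2+1<m$ consecutive round trips. By (12), the closed walks that repeat a node have total weight at most
$$m\operatorname{Tr}\big(D(QQ^\top)^{m/2-1}\big)\le m\|D\|Z_{m/4}=o(Z_m).$$

**Step 5: conclusion.** Condition the walk on being a cycle, and call its law $w$. By (13), $w(U)\le2k^{|U|}r^{-|U|+1/4}$ for every node set $U$. Lemma 6(c) gives, for large $r$,
$$\tau_k\ge\frac{r^{3/4}}{2(k+1)^k}\ge\sqrt r .$$
Each $t_i$ thus yields an even length $k\le2m_0t_i\le k_0$ with $\tau_k\ge\sqrt r$. A given length arises from at most $m_0$ of the $t_i$. By (8), the reciprocals of the distinct lengths sum to at least $\Lambda'/(2m_0^2)=\Lambda$. ∎

### A.5 Proof of Theorem 1

**1 implies 2.** Take $g(x)=|x|$.

**2 implies 3.** Suppose $\ell<L$ along a subsequence, and put $k=2L$. Lemma 6(b) gives $\bar\tau_k\le(2k)^k/r\to0$. If $F_g$ is estimable, Theorem 2(b), applied after clipping the estimator to the range of $g$, forces $\Delta_k(g)=0$.

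The alternating sums then vanish for every mollification of $g$, inside its domain. Taylor expansion in $\rho$, together with (6), shows that each mollification has zero $k$th derivative. Hence $g$ is a polynomial.

**The quantitative lower bound.** Keep $k=2L$. Use the construction of A.3 with $c=3/4$ and $\rho=1/4$, and compare all signs $+$ with all signs $-$. The two laws of the data are within $\bar\tau_k=o(1)$ in total variation.

The eigenvalue counting functions of $B_+$ and $B_-$ differ by exactly one almost everywhere on $[1/2,1]$. The two spectra are therefore at normalized distance $b/(2r)\to1/(2k)$. The triangle inequality gives risk at least $(1-o(1))/(4k)$.

**3 implies 1.** We use a quantitative form of Müntz's theorem (von Golitschek, 1983). For a finite set $K$ of positive integers and $j\ge1$, the uniform distance on $[0,1]$ from $x^j$ to $\operatorname{span}\{x^k:k\in K\}$ is at most $\prod_{k\in K,\,k>j}(1-j/k)$. If $\sum_{k\in K}1/k\ge\Lambda$, this is at most $e^{j-\Lambda}$.

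Fix $\delta>0$. Bernstein polynomials approximate every $1$-Lipschitz $f$ with $f(0)=0$ to within $\delta/2$. They have no constant term, and their degree and coefficients are bounded in terms of $\delta$. So, for $\Lambda=\Lambda(\delta)$ large, every such $f$ is within $\delta$ of some $\sum_{k\in K}c_kx^k$.

Theorem 3, with $A=1/a$, provides $k_0$ such that the set $K$ in Algorithm 2 eventually has this property. The approximants have degree at most $k_0$ and are uniformly bounded. Their coefficients are therefore bounded in terms of $k_0$.

Let $e=\max_{k\in K}|\hat\Theta_k-\Theta_k|$. By Theorem 2(a) and (3), $\mathbb Ee\to0$ uniformly in $M$. The distribution of the singular values, rounded to the grid, is feasible in Algorithm 2. So the fitted moments with indices in $K$ are within $2e+k_0/r$ of the true ones. Passing to quantiles costs at most $1/r$ in Wasserstein distance. Kantorovich duality now gives
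$$\frac1r\sum_i|\hat\sigma_i-\sigma_i|\le2\delta+C(k_0)\,(e+1/r).$$
Since $\delta$ is arbitrary, $\mathfrak R(G)\to0$. ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Put $j=k$ for the clique and $j=\lceil k/2\rceil$ for the clique-star. A cycle of length at least $k$ uses at least $j$ clique nodes. Conversely, any $k$ nodes that include $j$ clique nodes span a $k$-cycle. Thus $\bar\tau_k\le r(2kn/r)^j$, and $\tau_k\ge c_kr\min(1,n/r)^j$ for large $n$ and $d/r$.

Any pattern has at most $(2|E|)^{i/2}$ cycles of length $i$. Hence $\bar\tau_k\le r\sum_{i\ge k}(2k\sqrt{2|E|}/r)^i$, which is bounded when $|E|=O(r^{2-2/k})$. All three claims now follow from Theorem 2.

**Corollary 2.** Write $p_L=p_L(1/r)$. By Lemma 6(b), it suffices for estimability that $p_L=r^{-o(1)}$ for every fixed $L$. We check this with Lemma 6(c).

- In a subgraph of minimum degree $D\to\infty$, start at a uniform node and move repeatedly to a uniform unvisited neighbor. This gives $w(U)\le C_LD^{-|U|}$.
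- In the subdivided clique, follow a uniform sequence of distinct original nodes. A set $U$ determines at least $|U|/2$ of them, so $w(U)\le C_Ln^{-|U|/2}$.

Necessity follows from Lemma 6(a) and the following union bounds, on letting the fixed integer $L$ be large:

- $p_L\le d(D/r)^{L-1}$ for maximum degree $D$;
- $p_{2L}\le(|E|/r^2)^L$ for every pattern;
- $p_{2L}\le(n/r)^L$ for the clique and the clique-star;
- $p_{2L}\le2n^{L+2}r^{-2L}$ for the subdivided clique. ∎

### A.7 Proof of Theorem 4

Sufficiency follows from Lemma 6(d) and Theorem 2(a). For necessity, pass to a subsequence with $N_k=O(r^{k-1})$, and fix an integer $L>\max(k,a^{-2})$.

**Gadgets.** For $L\le n\le2L$, consider $B=4LI+S$, where $S$ is a symmetric $n\times n$ sign matrix with zero diagonal. Its eigenvalues lie in $[2L,6L]$. Put $t(H,B)=n^{-|V(H)|}\hom(H,B)$. Let $\chi(S)$ be the sum of $\prod_{e\in\gamma}S_e$ over the $k$-cycles $\gamma$ of $K_n$.

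Define $\psi(H)=(4L)^{\#\text{loops}}$ if the non-loop edges of odd multiplicity in $H$ form a $k$-cycle, and $\psi(H)=0$ otherwise. For uniform $S$ and a multigraph $H$ on $v\le L$ nodes,
$$\mathbb E[\chi(S)\,t(H,B)]=\sum_\Pi\frac{n(n-1)\cdots(n-|\Pi|+1)}{n^v}\,\psi(H/\Pi).$$
This is a polynomial in $1/n$ of degree below $L$, with constant term $\psi(H)$. By interpolation, a fixed rational combination over $n$ extracts the constant term.

Clear denominators and separate the positive and negative coefficients. We obtain finite lists $\mathcal B_\pm$ of gadgets and a constant $C_0>0$ such that, for all such $H$,
$$\sum_{B\in\mathcal B_+}t(H,B)-\sum_{B\in\mathcal B_-}t(H,B)=C_0\psi(H). \tag{14}$$
Taking $H$ to be a single node shows that the lists have the same length $J$.

**Two priors.** Let $b=\lfloor r/(2LJ)\rfloor$. Assign one of the two lists to each of $b$ colors. Give each node, independently, a uniform color, a uniform slot in that color's list, and a uniform type $z_u$ in that slot's gadget $B$. Set $M_{uv}=\frac{bJ}{12d}B(z_u,z_v)$ when the colors and slots agree, and $M_{uv}=0$ otherwise.

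With probability $1-o(1)$, all type classes have $1+o(1)$ times their expected size. Then $M\in\mathcal M_{r,2}$, and each slot contributes $(1+o(1))12^{-k}t(C_k,B)$ to $\operatorname{Tr}M^k$.

The first prior uses $\mathcal B_+$ for every color. The second uses $\mathcal B_-$ for $\lfloor\delta b\rfloor$ of them. By (14), their values of $\Theta_k$ are separated by a positive constant, for each fixed $\delta>0$.

**Indistinguishability.** The expected number of monochromatic trees on $L+1$ nodes is $O(dr^{-aL})=o(1)$. A changed color contains a $k$-cycle with probability at most $\delta N_k/b^{k-1}$, which is at most $1/2$ for small $\delta$.

Condition on a coloring that avoids both events. The data on distinct monochromatic components are independent. Within a component, each mixed moment factors over connected multigraphs $H$, with factors proportional to $\sum_Bt(H,B)$. In a changed color, these $H$ have at most $L$ nodes and no $k$-cycle, so the moments agree by (14). The entries are bounded, so their laws agree too.

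The total variation distance is thus at most $1/2+o(1)$, and $\Theta_k$ is not estimable. ∎

### A.8 Proof of Theorem 5

Sufficiency is contained in Theorem 1. Suppose $\ell<L$ along a subsequence. Put $k=4L$, $n=\lfloor r/4\rfloor$ and $b=\lfloor r/(2k)\rfloor$. By Lemma 6(b,d), $G$ has $O(r^{k-4})$ paths on $k$ nodes.

**Two priors.** Let $X,X'$ be $d\times n$ standard Gaussian matrices. Let $\Phi_1,\dots,\Phi_b$ be $d\times k$ matrices with independent rows, uniform on $\{\pm\sqrt k\,e_z:z\in\mathbb Z_k\}$. All these matrices are independent. With $B_\pm$ as in A.3, for $c=3/4$ and $\rho=1/4$, set
$$M=\frac1{2d}\Big(XX'^\top+X'X^\top+\sum_{j\le b}\Phi_jB_{\xi_j}\Phi_j^\top\Big).$$

The rows of $\Psi=[X,X',\Phi_1,\dots,\Phi_b]$ are independent, isotropic and sub-Gaussian, of dimension at most $r=o(d)$. With probability $1-o(1)$, we have $\|\Psi^\top\Psi/d-I\|=o(1)$ (Vershynin, 2012), and every row has squared norm at most $3r/2$. This gives $\|M\|\le1$ and (1). Bernstein's inequality and a union bound give (2).

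The same approximate orthogonality shows that the spectra for $\xi\equiv+$ and $\xi\equiv-$ concentrate at normalized distance $1/(8k)+o(1)$ from each other.

**Hidden Gaussian noise.** The degrees are at most $r/32$. So, with probability $1-o(1)$, the rows of $X$ indexed by each neighborhood have least singular value at least $\sqrt n/2$ (Vershynin, 2012). Fix such an $X$.

The observed entries of $XX'^\top+X'X^\top$ are then jointly Gaussian. Their linear combination with coefficients $t\in\mathbb R^E$ has variance
$$\sum_v\Big\|\sum_{u\sim v}(1+\mathbf 1[u=v])\,t_{uv}X_u\Big\|^2\ge\frac n4\|t\|^2 .$$
Hence, in law, the rescaled data contain an independent summand $N(0,\frac n4I)$.

**Changing one sign.** Let $Z\in[-k,k]^E$ be the observed part of $\Phi_jB_{\xi_j}\Phi_j^\top$. By data processing, changing $\xi_j$ moves the law of the data by no more than it moves the law of $Z+N(0,\frac n4I)$.

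We use the following comparison (Ordentlich and Polyanskiy, 2020, Eq. (2); Polyanskiy and Wu, 2020, Theorem 3 and Remark 3). Pass the coordinates of a discrete vector $Z$ independently through a channel whose output laws have pairwise squared Hellinger distance at most $\theta\le1$. The output carries no more information about a parameter of the law of $Z$ than is obtained by revealing each coordinate independently with probability $\theta$.

Here $\theta=O(1/r)$. By Lemma 8, the revealed coordinates are uninformative unless their edges contain a path on $k$ nodes. This has probability $O(r^{k-4}\theta^{k-1})=O(r^{-3})$. A uniform $\xi_j$ therefore has mutual information $O(r^{-3})$ with the output. Pinsker's inequality bounds the total variation distance by $O(r^{-3/2})$.

Changing the $b\le r$ signs one at a time gives total distance $o(1)$. The spectrum is therefore not estimable. ∎
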